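# A Note on the Method of Steepest Descent for Operators Without a Potential

Claude

*Autonomous unpublished manuscript*

Let $B\ne\{0\}$ be a real reflexive Banach space and let $F:B\to B^*$. We write $(y,x)$ for the value of $y\in B^*$ at $x\in B$, and $D_R$ for the ball $\|x\|\le R$. Fix a continuous, strictly increasing function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$, and a mapping $A:B^*\to B$ with $(y,Ay)=\|y\|\,\|Ay\|$ and $\|Ay\|=\varphi(\|y\|)$. The method of steepest descent for the equation $F(x)=0$ is

$$x_{n+1}=x_n-\epsilon_nAF(x_n),\qquad \epsilon_n>0,\quad n=1,2,\dots. \tag{1}$$

Our operators will be Hölder continuous on balls and uniformly monotone:

$$\|F(0)\|\le M(0),\qquad \|F(x)-F(x')\|\le M(R)\|x-x'\|^\delta\quad(x,x'\in D_R), \tag{2}$$

$$(F(x)-F(x'),x-x')\ge\mathfrak S(\|x-x'\|)\quad(x,x'\in B). \tag{3}$$

Here $0<\delta\le1$, $M$ is positive and nondecreasing, and $\mathfrak S$ is continuous and strictly increasing with $\mathfrak S(0)=0$. We say that $\mathfrak S$ has *order* $q\ge2$ if $\mathfrak S(t)\ge mt^q$ on $[0,1]$ for some $m>0$.

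Extending work of Vajnberg [11], Diviš [5] proved strong convergence of (1) under such conditions when $F$ is a gradient. Descent methods for gradients in normed spaces are also treated in [2, 10]. Without a potential, convergence is classical in Hilbert space, where the distance to the solution can be controlled directly; see Zarantonello [12] for the strongly monotone Lipschitz case. In Banach spaces one usually passes to a different iteration, whose steps are taken in $B^*$ [1, 3].

We keep the iteration (1) and ask how far the potential can be dispensed with. Theorem 1 extends the result of [5] to sufficiently continuous monotone perturbations of gradients. Theorem 2 needs no potential, but assumes a smooth dual norm and a relation between $q$ and $\delta$. Theorem 3 shows that, for uniform convergence in the class of regular spaces defined below, the relation

$$q<q^*(\delta),\qquad q^*(\delta)=\begin{cases}(1+2\delta)/(1-\delta),&0<\delta<1/2,\\ 4,&1/2\le\delta\le1,\end{cases}$$

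is necessary as well as sufficient.

Let $\mathcal F$ be a family of operators satisfying (2) and (3) with common $M,\delta,\mathfrak S$. We say that (1) *converges uniformly on* $\mathcal F$ if for all $R,a>0$ there are $\bar\epsilon,T>0$ with the following property. If $F\in\mathcal F$, $x_1\in D_R$, $\epsilon_n\le\bar\epsilon$ for all $n$ and $\sum\epsilon_n=\infty$, then $\|F(x_n)\|\le a$ whenever $\epsilon_1+\dots+\epsilon_{n-1}\ge T$. Two auxiliary results explain this notion and give a test for it.

**PROPOSITION 1.** *Let (3) hold and put $t=\|x-x'\|$. Then $\|F(x)-F(x')\|$ is at least $\mathfrak S(t)$ for $t\le1$, and at least $\mathfrak S(1)t/4$ for $t\ge1$.*

*If (1) converges uniformly on $\mathcal F$, then each $F\in\mathcal F$ has a unique zero $x_0$. Moreover, for every $R$ there is $\bar\epsilon>0$ such that $\|x_n-x_0\|\to0$ whenever $x_1\in D_R$, $\epsilon_n\le\bar\epsilon$, $\epsilon_n\to0$ and $\sum\epsilon_n=\infty$.*

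*Proof.* Dividing the segment into $k$ equal parts gives $(F(x)-F(x'),x-x')\ge k^2\mathfrak S(t/k)$. Take $k=1$ or $k=\lfloor t\rfloor$ to get the first assertion. Next choose $\bar\epsilon$ for the pair $(R,1)$. The residuals $\|F(x_n)\|$ are then bounded, hence so are the $x_n$. Applying the definition to tails of the sequence gives $F(x_n)\to0$. By the first assertion $\{x_n\}$ is a Cauchy sequence, and its limit is the only zero. ∎

An *$e$-path of length $\ell$* for $F$ is a piecewise linear curve $x:[0,\ell]\to B$ such that $v=-\dot x$ satisfies $\|v\|=1$ and $(F(x),v)\ge\|F(x)\|-e$ away from the vertices.

**PROPOSITION 2.** *Suppose that for all $0<a<b$ there are arbitrarily small $\ell>0$, each with a number $e>0$, for which the following holds: every $e$-path of length $\ell$ for an $F\in\mathcal F$ with $a\le\|F(x(0))\|\le b$ contains a point where $\|F\|\le\|F(x(0))\|-e$. Then (1) converges uniformly on $\mathcal F$.*

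*Proof.* Given $R$ and $a$, let $b>2a$ bound all $\|F\|$ on $D_R$. By Proposition 1 the sets $\{\|F\|\le b\}$ lie in one ball $D_{R'}$. Put $M'=M(R'+2)$. Choose $\ell\le1$ and $e$ as in the hypothesis, with $M'(2\ell)^\delta\le a/2$. Take $\bar\epsilon$ so small that $h=\bar\epsilon\varphi(2b)$ satisfies $h\le\ell$ and $2M'h^\delta\le e$. Write $r_n=\|F(x_n)\|$.

If $r_n<a$, put $n'=n+1$; then $r_{n'}\le3a/2$.

If $a\le r_n\le b$, follow the polygon through the iterates from $x_n$. Up to arc length $2\ell$ the residual differs from $r_n$ by at most $a/2$. A step starting on this part thus has length between $\epsilon_k\varphi(a/2)$ and $h$. Hence the polygon reaches length $\ell$, and its initial arc of that length is an $e$-path. Let $x_{n'}$ be the first vertex at or after the point given by the hypothesis. Then

$$r_{n'}\le r_n-e/2,\qquad \epsilon_n+\dots+\epsilon_{n'-1}\le2\ell/\varphi(a/2).$$

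Start at $n=1$ and repeat the passage $n\mapsto n'$. After at most $2b/e+1$ passages the residual is below $a$. From then on it is at most $3a/2$ at the selected indices and at most $2a$ at all indices. Since $a$ is arbitrary, this proves the assertion. ∎

*Remark 1.* We need some terms for the geometry of $B$. The modulus of smoothness of $B^*$ is

$$\rho(\tau)=\sup\{\tfrac12(\|y+z\|+\|y-z\|)-1:\ y,z\in B^*,\ \|y\|=1,\ \|z\|\le\tau\}.$$

We say that $B$ is of *class* $\sigma\in(1,3]$ if $\frac12\|y\|^2$ has a Fréchet gradient $J:B^*\to B$ such that, on each annulus $0<a\le\|y\|\le b$,

- $J$ is $(\sigma-1)$-Hölder, if $\sigma\le2$;
- the derivative $J'$ is bounded and $(\sigma-2)$-Hölder, if $\sigma>2$.

Such a space is uniformly convex, and $Ay=\varphi(\|y\|)Jy/\|y\|$. Differentiating $\int|y|^{p'}$, where $p'=p/(p-1)$, shows that $L^p$, $1<p<\infty$, is of class $\min(3,p')$.

We call $B$ *regular* if it is of class 3 and $(z,J'(y)z)\ge c\|z\|^2$ for some $c>0$, all $y\neq0$ and all $z$. Regular spaces are isomorphic to Hilbert spaces. They include every finite-dimensional space whose unit sphere is $C^3$ with positive curvature.

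We now state the results.

**THEOREM 1.** *Let $\omega$ be continuous, nondecreasing and subadditive, with $\omega(0)=0$, and assume that*

$$\liminf_{t\to0+}\ \frac{t\,\rho(C\omega(t))}{\mathfrak S(t)}=0\qquad\text{for every }C>0. \tag{4}$$

*Then (1) converges uniformly on the family of operators $F=\operatorname{grad}f+N$ such that*

(i) *$F$ satisfies (2) and $\operatorname{grad}f$ satisfies (3);*

(ii) *$N$ is monotone and $\|N(x)-N(x')\|\le M(R)\,\omega(\|x-x'\|)$ on each $D_R$.*

**THEOREM 2.** *Let $\mathfrak S$ have order $q$, and assume one of the following:*

(i) *$B$ is of class $\sigma$ and $q<1+\sigma\delta$;*

(ii) *$B$ is regular and $q<q^*(\delta)$.*

*Then (1) converges uniformly on the family of all operators satisfying (2) and (3).*

**THEOREM 3.** *Let $0<\delta\le1$ and $q\ge\max(2,q^*(\delta))$. There are a regular space $B$, of dimension four if $\delta\ge1/2$, a function $M$, and a function $\mathfrak S$ of order $q$ with the following property. For every sufficiently small $\epsilon>0$, some $F$ satisfying (2) and (3) has a periodic sequence (1) with $\epsilon_n=\epsilon$ and $\|F(x_n)\|=1$ for all $n$. In particular, the conclusion of Theorem 2 fails.*

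*Remark 2.* For $N=0$ and $\omega=0$, condition (4) holds in every space. So Theorem 1 covers all operators of [5], without strict convexity of $B$, a growth condition on $\varphi$, or a special starting point. This case is classical in substance.

The proof of Proposition 2 uses the bound on $\epsilon_n$ only to bound the lengths of the steps. Under Theorem 1 or 2, therefore, every bounded sequence (1) with $\sum\epsilon_n=\infty$ and $\|x_{n+1}-x_n\|\to0$ tends to $x_0$. This includes the sequences of [5].

For Theorem 2 the natural comparison is the elementary estimate for one step of length $h$,

$$\|F(x_{n+1})\|\le\|F(x_n)\|-\mathfrak S(h)/h+O(h^{\min(\sigma,2)\delta}).$$

In a regular space this requires $q<3$ for Lipschitz operators, and $\delta>1/2$ for strongly monotone ones ($q=2$). The exact conditions are $q<4$ and $\delta>1/4$.

*Remark 3.* Theorem 2 is proved by compactness and gives no explicit $\bar\epsilon$. In Theorem 3 the operator depends on $\epsilon$, while the space and the constants do not. We do not claim that (4), or condition (i) of Theorem 2, is sharp in general.

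The quantity $S$ below is a local form of the skewness of Fitzpatrick and Reznick [7]. Controlling an averaged energy by a cubic remainder is an idea of Constantin, E and Titi [4] for the Euler equations. The lacunary frequencies in Theorem 3 were suggested by Eyink's example [6] in the same subject.

*Proof of Theorem 1.* We verify the hypothesis of Proposition 2. Take an $e$-path of length $\ell\le1$, put $y=F(x(0))$ and $r=\|y\|\in[a,b]$, and suppose that $\|F\|>r-e$ along it. All such paths lie in one ball; let $M'$ be the corresponding value of $M$. Put

$$D(t)=r-(y,v(t))\ge0,\qquad z(t)=N(x(t))-N(x(0)),$$

and let $\bar v(t),\bar D(t)$ be the means of $v,D$ over $[0,t]$. Monotonicity of $N$ gives $(z,\bar v)\le0$. Also

$$2r-D-\bar D+4(z,v-\bar v)=(y+4z,v)+(y-4z,\bar v)\le2r+2r\rho(4\|z\|/r).$$

The function $f$ is convex, so

$$g(t)=f(x(t))-f(x(0))-(\operatorname{grad}f(x(0)),x(t)-x(0))\ge0.$$

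The preceding inequalities give

$$g'=-(F(x),v)+(y,v)+(z,v)\le\gamma-\tfrac34D+\tfrac14\bar D,\qquad \gamma=2e+\tfrac b2\rho(4M'\omega(\ell)/a).$$

With $D^*=\sup\bar D$, integration yields $0\le g(t)/t\le\gamma-\frac34\bar D(t)+\frac14D^*$. Hence $D^*\le2\gamma$ and $g(\ell)\le\frac32\gamma\ell$.

For small $\ell$ and $e$ we have $\gamma\le a/4$. Then $r\|\bar v(\ell)\|\ge r-2\gamma\ge r/2$, so $\|x(\ell)-x(0)\|\ge\ell/2$. Integrating (3) along the chord gives $g(\ell)\ge\frac12\mathfrak S(\ell/4)$. With $\ell=4t$ we arrive at

$$\mathfrak S(t)\le24te+6bt\,\rho(16M'\omega(t)/a).$$

By (4) this is false for suitable arbitrarily small $t$, once $e$ is small enough. ∎

*Proof of Theorem 2.* We first reduce the theorem to the following claim.

> Under (i) or (ii), let $x$ be a $C^1$ solution of $\dot x=-JF(x)$ on an open interval $I$ on which $F(x)\neq0$. Then $\|F(x(t))\|$ is strictly decreasing.

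Suppose that the hypothesis of Proposition 2 fails for some $a<b$. For a fixed small $\ell$ we obtain operators $F_k$ and $(1/k)$-paths $x^k$ of length $\ell$ with

$$a\le\|F_k(x^k(0))\|\le b,\qquad \|F_k(x^k(t))\|>\|F_k(x^k(0))\|-1/k.$$

These paths lie in one ball. By uniform convexity, $\dot x^k+JF_k(x^k)/\|F_k(x^k)\|\to0$ uniformly, and the second terms are equicontinuous in $t$.

Pass to an ultrapower $B_{\mathcal U}$ along a free ultrafilter. Since $B$ is uniformly convex, the dual of $B_{\mathcal U}$ is $(B^*)_{\mathcal U}$ [8]. The conditions in Remark 1 amount to uniform estimates for $J$, $J'$ and their Taylor remainders, so they persist. The $F_k$ induce an operator $F$ satisfying (2) and (3). The paths induce a $C^1$ solution of $\dot x=-JF(x)/\|F(x)\|$ with $\|F(x(t))\|\ge\|F(x(0))\|\ge a$. After a change of time this contradicts the claim, applied in $B_{\mathcal U}$.

To prove the claim, write $y=F(x)$, $w=Jy$, $r=\|y\|$, and

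$$Q(s,t)=(y(t)-y(s),x(t)-x(s))\ge0.$$

All estimates below are for small $h>0$. Integrals in $t$ are over arbitrary compact subintervals of $I$, on which the constants may depend. Call $\alpha\in(0,1]$ *admissible* if

$$\int\|y(t+h)-y(t)\|^\sigma dt=O(h^{\sigma\alpha}).$$

By (2), $\delta$ is admissible.

For $y_1,y_2\in B^*$ put

$$S(y_1,y_2)=(y_1,Jy_2)-(y_2,Jy_1)=(y_1-y_2,Jy_1+Jy_2)-(\|y_1\|^2-\|y_2\|^2).$$

This is twice the error of the trapezoidal rule for the integral of $J$ along the segment from $y_2$ to $y_1$. So $|S|\le C\|y_1-y_2\|^\sigma$ for nearby points of an annulus. Define

$$E_h(t)=\iint_{t<s<s'<t+h}(y(s),w(s'))\,ds\,ds'.$$

Differentiating, and using $\dot x=-w$, we get

$$E_h'(t)+Q(t,t+h)=\int_t^{t+h}S(y(s),y(t+h))\,ds.$$

Thus for admissible $\alpha$ and $0\le\chi\in C_c^\infty(I)$,

$$0\le\int\chi(t)Q(t,t+h)\,dt=\int\chi'E_h\,dt+O(h^{1+\sigma\alpha}). \tag{5}$$

Note that $E_h/h^2\to r^2/2$ locally uniformly. We draw three conclusions.

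(a) *If $\sigma\alpha>1$, then $r$ is nonincreasing.* Indeed, (5) gives $\int\chi'r^2\,dt\ge0$.

(b) *If $\sigma\alpha\le1$, or if $r$ is constant, then*

$$\int Q(t,t+h)\,dt=O(h^{1+\sigma\alpha}). \tag{6}$$

The first case follows from $E_h=O(h^2)$. In the second case,

$$0\le r^2-(y(s),w(s'))\le(y(s)-y(s'),w(s)-w(s'))\le C\|y(s)-y(s')\|^{\sigma-1}.$$

By Hölder's inequality, $\int\chi'E_h\,dt=O(h^{2+(\sigma-1)\alpha})$. This suffices because $\alpha\le1$.

(c) *If $r$ is constant, every admissible $\alpha$ satisfies $1+\sigma\alpha\le q$.* This follows from (6), since (3) and $\dot x\ne0$ give $Q(t,t+h)\ge ch^q$.

Under (i) we have $\sigma\delta>q-1\ge1$. So $r$ is nonincreasing by (a), and is constant on no subinterval by (c). This proves the claim in that case.

Now assume (ii), so that $\sigma=3$. We show that the solution is smoother than (2) alone indicates:

(d) *If $\alpha$ is admissible and (6) holds, then so is every $\alpha'\in(0,1)$ with $3\alpha'\le\delta+(2+\delta)\alpha$.*

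Let $\Delta_h$ be the forward difference and $Y$ a primitive of $y$. Put

$$y_h=\frac{\Delta_hY}h,\qquad c_h=\Delta_h^2y_h,\qquad \theta(t)=\Big(\frac1h\int_t^{t+3h}\|y(s)-y(t)\|^3ds\Big)^{1/3}.$$

Then $\|c_h\|\le C\theta$, $\theta\le Ch^\delta$ and $\int\theta^3dt=O(h^{3\alpha})$. Expanding $J$ at $y(t)$ gives

$$-\Delta_h^3x(t)/h=J'(y(t))\,c_h(t)+O(\theta^2).$$

By regularity of $B$,

$$\|c_h\|^2\le Ch^{-1}|(c_h,\Delta_h^3x)|+C\theta^3. \tag{7}$$

To estimate the pairing we use the monotonicity of $F$ at points off the curve. Let $\mu$ be a probability measure on $[t,t+3h]$ giving mass at least $1/8$ to each of the points $t,t+h,t+2h,t+3h$. Let $x_\mu,y_\mu$ be the $\mu$-means of $x,y$, and let $Q_\mu=\iint Q\,d\mu\,d\mu$. Comparing $x(s)$ with $x_\mu$ in (3), we find

$$\xi(s):=(F(x_\mu)-y_\mu,x(s)-x_\mu)\le(y(s)-y_\mu,x(s)-x_\mu)=\int Q(s,s')\,d\mu(s')-\tfrac12Q_\mu .$$

Since $\int\xi\,d\mu=0$, it follows that $\int|\xi|\,d\mu\le2Q_\mu$. Taking the third difference of $\xi$ gives

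$$|(F(x_\mu)-y_\mu,\Delta_h^3x(t))|\le48Q_\mu. \tag{8}$$

We use two such measures, each with mass $1/8$ at the four points. The remaining mass $1/2$ is spread uniformly over the two outer thirds of the interval for $\mu$, and over the middle third for $\nu$. Then $y_\mu-y_\nu=c_h(t)/4$.

On $[t,t+3h]$ the curve $x$ is within $Ch\theta$ of an affine function of time, and $\mu,\nu$ have the same barycenter. Hence $\|x_\mu-x_\nu\|$ and $\|\Delta_h^3x(t)\|$ are at most $Ch\theta$. Subtracting the two instances of (8) and using (2), we obtain

$$|(c_h,\Delta_h^3x)|\le C(Q_\mu+Q_\nu)+C(h\theta)^{1+\delta}.$$

Insert this in (7), multiply by $\|c_h\|$, and use $\|c_h\|\le C\theta\le Ch^\delta$:

$$\|c_h\|^3\le Ch^\delta\big(h^{-1}(Q_\mu+Q_\nu)+\theta^{2+\delta}\big).$$

By (6) and Fubini's theorem, $\int(Q_\mu+Q_\nu)\,dt=O(h^{1+3\alpha})$. Therefore $\int\|c_h\|^3dt=O(h^{\delta+(2+\delta)\alpha})$, so that $\Delta_h^3Y=O(h^{1+\alpha'})$ in $L^3$.

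The rest is Marchaud's argument [9]. With $\tau_h$ denoting translation,

$$4\Delta_h^2=\Delta_{2h}^2-(\tau_h+3)\Delta_h^3 .$$

Iterating this up to a fixed small scale gives $\Delta_h^2Y=O(h^{1+\alpha'})$ in $L^3$, because $\alpha'<1$. Summing $y_{2h}-y_h=\Delta_h^2Y/(2h)$ over the scales $h/2,h/4,\dots$ gives $y-y_h=O(h^{\alpha'})$ in $L^3$. Finally $\Delta_hy_h=\Delta_h^2Y/h$. Hence $\Delta_hy=O(h^{\alpha'})$ in $L^3$, which proves (d).

Put $\alpha^*=(q^*(\delta)-1)/3$, so that $\alpha^*=\delta/(1-\delta)$ for $\delta<1/2$ and $\alpha^*=1$ otherwise. Since $2\le q<q^*(\delta)$, we have $\alpha^*>1/3$. Also $\delta+(2+\delta)\alpha>3\alpha$ for every $\alpha<\alpha^*$. By (b) and (d), the supremum of the admissible exponents therefore cannot be $1/3$ or less. So $r$ is nonincreasing by (a).

If $r$ were constant on a subinterval, (b) and (d) would show that the supremum there is at least $\alpha^*$. Then (c) would give $q\ge q^*(\delta)$, contrary to (ii). ∎

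*Proof of Theorem 3.* Conditions (2) and (3) become weaker as $\delta$ decreases and $q$ increases. It is therefore enough to treat two cases:

- **Case I:** $1/4\le\delta<1/2$, $\alpha=\delta/(1-\delta)$, and $B=\ell^2(\mathbb C)$;
- **Case II:** $\delta=1$, $\alpha=1$, and $B=\mathbb C^2$.

In both, $q=1+3\alpha$. Coordinates are numbered from 0. We regard $B$ as a real space and identify it with $B^*$ through $\langle z,z'\rangle=\operatorname{Re}\sum z_k\bar z'_k$. The associated Hilbert norm is $|z|$. All constants will be independent of $\epsilon\in(0,1]$.

*The orbit.* Choose an integer $j$ with $\vartheta=\pi2^{-j}\in(\epsilon/2,\epsilon]$. Put $K=j$ in Case I and $K=1$ in Case II. For $0\le k\le K$ set

$$\lambda_k=2^{-(1+\alpha)k},\qquad \beta_k=(1-e^{-i2^k\vartheta})/\epsilon .$$

Then $\operatorname{Re}\beta_k\ge0$, $2^k/\pi\le|\beta_k|\le2^k$ and $\epsilon|\beta_k|\le2$. Moreover,

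$$\beta_k^2=-|\beta_k|^2(1-\epsilon\beta_k),\qquad \beta_{k+1}=\beta_k(2-\epsilon\beta_k)\quad(k<K). \tag{9}$$

Let $\Gamma$ be the finite set of points with $z_k=\lambda_k\zeta^{2^k}$ for $k\le K$ and $z_k=0$ for $k>K$, where $\zeta^{2^{j+1}}=1$. For $z\in\Gamma$ put $w_k=\beta_kz_k$ for $k\le K$, and $w_k=0$ otherwise. The map $z\mapsto z-\epsilon w$ replaces $\zeta$ by $\zeta e^{-i\vartheta}$, and so permutes $\Gamma$. The number $|w|$ does not depend on $z$ and lies in $[1/\pi,C]$. Finally,

$$w_k^2\bar w_{k+1}=i|w_k|^2|w_{k+1}|. \tag{10}$$

*The norm.* By (10) there is $c_0>0$ with $\operatorname{Im}(w_0^2\bar w_1)\ge2c_0|w|^3$ for all these vectors $w$. Let $\chi$ be a smooth odd function equal to 1 on $[c_0,\infty)$. For $0\neq u\in B$ define

$$\tfrac12\|u\|^2=\tfrac12|u|^2+\eta\,\chi\Big(\frac{\operatorname{Im}(u_0^2\bar u_1)}{|u|^3}\Big)\frac{P(u)}{|u|},\qquad P(u)=\operatorname{Re}\sum_k u_k^2\bar u_{k+1}.$$

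The added term is even and homogeneous of degree two, and its derivatives of every order are bounded on $|u|=1$. Fix $\eta\in(0,1/(8\pi)]$ so small that the Hessian of $\frac12\|u\|^2$ lies between $\frac12I$ and $2I$. Then $\|\cdot\|$ is an equivalent norm, and the gradient of $\frac12\|u\|^2$ is $J^{-1}$. The derivative $J'(y)$ is the inverse of the Hessian at $Jy$, so $B$ is regular.

By (10), $P(w)=0$. Hence $\|w\|=|w|$ and, with $\eta'=\eta/|w|$,

$$(J^{-1}w)_k=w_k+\eta'(2\bar w_kw_{k+1}+w_{k-1}^2),$$

where nonexistent coordinates are read as zero. Put $W_k=\eta'|\beta_k|^2\lambda_k^2\lambda_{k+1}$ for $0\le k<K$, and $W_{-1}=W_K=0$. Writing $\zeta_k=z_k/\lambda_k$, we obtain from (9), for $k\le K$,

$$\lambda_k(J^{-1}w)_k=(d_k+4W_k-W_{k-1})\zeta_k,\qquad d_k=(\lambda_k^2-2\epsilon W_k)\beta_k+\epsilon W_{k-1}\beta_{k-1}. \tag{11}$$

We have $2\epsilon W_k\le4\eta'\lambda_k^2\le\lambda_k^2/2$. Consequently

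$$\operatorname{Re}d_k\ge0,\qquad |d_k|+W_k+W_{k-1}\le C2^k\lambda_k^2,\qquad W_k\ge c2^{-kq}\quad(k<K). \tag{12}$$

In Case I, $\beta_K=2/\epsilon$ is real, which gives in addition

$$\operatorname{Re}d_K\ge c2^{-Kq}. \tag{13}$$

In that case $\zeta_K^2=1$. So the only further nonzero coordinate of $J^{-1}w$, namely $p=(J^{-1}w)_{K+1}=\eta'w_K^2$, is constant on $\Gamma$, and $|p|\le C$.

If $q=2$, we make one adjustment, with a small fixed $\kappa>0$. We subtract $\kappa4^{-k}$ from $W_k$ for $0\le k<K$, add $4\kappa$ to $d_0$, and subtract $\kappa4^{1-K}$ from $d_K$. This leaves each $d_k+4W_k-W_{k-1}$ unchanged, preserves (12) and (13), and ensures $\operatorname{Re}d_0\ge4\kappa$.

*Two plane mappings.* Let $\Pi$ be the projection of $\mathbb C$ onto the closed unit disc. Put

$$\psi(\zeta)=\min(1,(3-|\zeta|)_+),\qquad U(\zeta)=\min(2,(|\zeta|-1)_+)\,\zeta/|\zeta|,\qquad U(0)=0.$$

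Thus $U=I-\Pi$ for $|\zeta|\le3$ and $U=2\Pi$ for $|\zeta|\ge3$. The map $U$ is monotone, and $U'\ge\frac12I$ for $2<|\zeta|<3$. For $\operatorname{Re}d\ge0$ and $|s|\le1$ define

$$L_d(\zeta)=(\operatorname{Re}d)\Pi\zeta+i(\operatorname{Im}d)\psi(\zeta)\zeta+6|d|U(\zeta),\qquad V(\zeta,s)=\psi(\zeta)(\zeta-2s)+15U(\zeta).$$

For $|\zeta|\le1$ these equal $d\zeta$ and $\zeta-2s$. Both are bounded and Lipschitz, with constants $C|d|$ and $C$ respectively. Let $\Delta$ now denote the increment between two points. We assert that

$$\langle\Delta L_d,\Delta\zeta\rangle\ge(\operatorname{Re}d)|\Delta\Pi\zeta|^2,\qquad \langle\Delta V,\Delta\zeta\rangle+|\Delta s|^2\ge\tfrac14|\Delta\Pi\zeta-\Delta s|^2. \tag{14}$$

For the first inequality, recall that $\langle\Delta\Pi\zeta,\Delta\zeta\rangle\ge|\Delta\Pi\zeta|^2$. The quadratic form of the derivative of $i\psi(\zeta)\zeta$ vanishes outside $2<|\zeta|<3$, and is at most $3|u|^2$ in modulus there. So the last two terms of $L_d$ together are monotone.

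For the second, differentiate in the direction $(u,v)$. The expression $\langle V'(u,v),u\rangle+|v|^2$ is at least

$$\begin{cases}|u-v|^2+|u-\Pi'u|^2,&|\zeta|<2,\\ \frac52|u|^2-2|u||v|+|v|^2\ \ge\ \frac12(|u|^2+|v|^2),&2<|\zeta|<3,\\ |v|^2+|\Pi'u|^2,&|\zeta|>3.\end{cases}$$

Each of these is at least $\frac14|\Pi'u-v|^2$. Integration along a segment and Jensen's inequality give (14).

*The operator.* For arbitrary $z\in B$ and $k\le K$, again write $\zeta_k=z_k/\lambda_k$, and set

$$F(z)_k=\lambda_k^{-1}\Big[L_{d_k}(\zeta_k)+4W_k\Pi\zeta_k+W_{k-1}V\big(\zeta_k,(\Pi\zeta_{k-1})^2\big)\Big]+\lambda_k(\zeta_k-\Pi\zeta_k).$$

The term with $V$ is omitted for $k=0$. In Case I also set $F(z)_{K+1}=z_{K+1}+p$ and $F(z)_k=z_k$ for $k>K+1$. By (11), $F(z)=J^{-1}w$ on $\Gamma$.

In Case II the operator is Lipschitz, with a constant independent of $\epsilon$. In Case I, (12) shows that the first term of $F(z)_k$ is bounded by $C2^{-\alpha k}$ and has Lipschitz constant $C2^k$. The remaining terms form a 1-Lipschitz map. Since

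$$\sum_k\min(2^{-\alpha k},2^kt)^2\le Ct^{2\alpha/(1+\alpha)}=Ct^{2\delta},$$

and $|F(0)|\le C$, condition (2) holds.

It remains to prove (3). Put $Q=\langle\Delta F,\Delta z\rangle$, $\nu_k=|\Delta\Pi\zeta_k|\le2$ and $\nu_k'=|\Delta(\Pi\zeta_k)^2|$. The parallelogram law gives $\nu_k'^2\le\nu_k^2(4-\nu_k^2)$. By (14), the terms of $Q$ carrying the factor $W_k$ contribute at least $W_k$ times

$$4\nu_k^2-\nu_k'^2+\tfrac14(\nu_k'-\nu_{k+1})^2\ \ge\ \max\{\nu_k^4,\ \tfrac15(2\nu_k-\nu_{k+1})^2\}.$$

Here we used $4\nu_k^2-\nu_k'^2\ge(2\nu_k-\nu_k')^2$. Therefore

$$\begin{aligned}Q\ge{}&\sum_{k<K}W_k\max\{\nu_k^4,\tfrac15(2\nu_k-\nu_{k+1})^2\}+\sum_{k\le K}(\operatorname{Re}d_k)\nu_k^2\\&+\sum_{k\le K}\lambda_k^2|\Delta(\zeta_k-\Pi\zeta_k)|^2+\sum_{k>K}|\Delta z_k|^2 .\end{aligned}$$

With $s_k=2^{-k}\nu_k$ and (12), this yields

$$|\Delta z|\le\sqrt Q+\Big(\sum_{k\le K}4^{-\alpha k}s_k^2\Big)^{1/2},\qquad |s_k-s_{k+1}|\le C\sqrt Q\,2^{k(q/2-1)}. \tag{15}$$

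We show that $|\Delta z|\le CQ^{1/q}$ whenever $Q\le1$.

- If $q=4$, then $K=1$ and $s_0\le CQ^{1/4}$. Now (15) gives the assertion.
- If $q=2$, then $s_0\le C\sqrt Q$ by the adjustment above. So $s_k\le C(k+1)\sqrt Q$, and (15) again applies.
- If $2<q<4$, then (13) gives $s_K\le C\sqrt Q\,2^{K(q/2-1)}$. For $Q=0$ all $s_k$ thus vanish. Otherwise let $n\ge0$ be least with $2^{-n}\le Q^{1/q}$. For $k\ge n$ we have $s_k\le2^{1-k}\le2Q^{1/q}$. For $k<n$, summing the differences in (15) up to $\min(n,K)$ gives $s_k\le2Q^{1/q}+C\sqrt Q\,2^{n(q/2-1)}\le CQ^{1/q}$.

Thus (3) holds with $\mathfrak S(t)=c\,(t/(1+t))^q$.

Finally, replace $F(x)$ by $F(|w|x)/|w|$. This changes $M$ and $\mathfrak S$ only by fixed constants. The map $x\mapsto x-\epsilon JF(x)$ now permutes the finite set $\Gamma/|w|$, on which $\|F\|=1$. On that set $AF=\varphi(1)JF$, so we have a periodic sequence (1) with the constant coefficient $\epsilon/\varphi(1)$. These sequences lie in a ball independent of $\epsilon$, which rules out uniform convergence. ∎
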